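\documentclass[onecolumn,pre]{revtex4}
\usepackage{amssymb,amsfonts,amsmath}

\begin{document}

\title{A cube-root law for multistability in the stochastic Wilson-Cowan model with autonomous inhibitors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many metastable activity levels a finite pool of inhibitory neurons can create in the stochastic Wilson-Cowan model of Zankoc, Biancalani, Fanelli and Livi. Firing rates are logistic, and the excitatory population is sent to infinity at a fixed number $M$ of inhibitors. When the inhibitors receive no excitatory feedback, the deterministic model is at most bistable. We prove that for the master equation the largest number of levels, over all parameters, is then $(24M)^{1/3}+O(M^{1/6}\log^3M)$. Order $M^{1/3}$ levels can occur even if the deterministic fixed point is unique. In the same setting, a third level first becomes possible when the gain of a single inhibitory synapse reaches $(2\pi^2+o(1))/\log M$. With feedback the cube-root law fails, and the maximum lies between $M+2$ and $(M+1)(M+2)$.
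\end{abstract}

\maketitle

\section{Introduction}

A neural population can store information by settling into one of several persistent levels of activity. The number of available levels is thus a basic property of any population model. In the Wilson-Cowan (WC) equations \cite{WC} this number is small, because a sigmoid response can balance the decay of activity at only a few points. Models of graded memory obtain more levels by design, using families of bistable units or a staircase-shaped response \cite{koulakov,cihak}.

Real populations are finite, and their discreteness is a source of noise \cite{bressloff}. Zankoc, Biancalani, Fanelli and Livi \cite{ZBFL} wrote the WC model as a birth and death process for $N$ excitatory and $M$ inhibitory neurons. They removed the feedback onto the inhibitors and treated the inhibitory fluctuations as Gaussian. They then argued that a small ratio $\gamma=M/N$ can give the distribution of the excitatory activity a second peak, with no deterministic counterpart. Simulations in the recent review \cite{review} also show more frequent switching between two states when $M$ is reduced. These analyses concern one or two peaks. Is there a reason to stop at two? How many levels can $M$ inhibitors create?

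Chemical kinetics offers a point of comparison. A gene that switches \emph{slowly} among $M+1$ states can produce $M+1$ peaks, one for each frozen state \cite{duncan,radhawi,plesa}. The situation here is the opposite one. With the rates of \cite{ZBFL}, a small pool of inhibitors is \emph{fast}, and it acts only through an averaged response. It is known that averaging over a few fast molecules can reshape a response curve \cite{paulsson}. To our knowledge, the number of states that can arise in this way in the WC model has not been determined.

We determine it, to leading order, in the limit $N\to\infty$ at fixed $M$ and without feedback. The maximum over all parameters is asymptotic to $(24M)^{1/3}$. The reason is geometric. Averaging a steep sigmoid over the discrete inhibitory state gives a staircase. The envelope of the staircase departs from the decay curve at least as fast as a cubic, and a Chebyshev cubic stays within half a step of zero for as long as possible. Most of the work goes into showing that no other choice of gain, self-inhibition or operating point does better to leading order. We also locate the gain at which a third level becomes possible, and show that feedback allows at least $M+2$ levels.

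The tools are classical: averaging for jump processes \cite{ball}, the expansion of cross ratios under maps with negative Schwarzian derivative \cite{demelo}, and the Cauchy-Binet formula for log-concave sequences \cite{karlin}. Poisson summation has been used to count the modes of equally spaced Gaussian mixtures in \cite{kashyap}.

Section~\ref{s2} defines the levels, ties them to the master equation and states the results. Section~\ref{s3} treats the model without feedback, and Section~\ref{s4} restores the feedback. Section~\ref{s5} discusses the scope of the findings.

\section{The stochastic Wilson-Cowan model with a finite pool of inhibitors}
\label{s2}

Let $n\in\{0,\dots,N\}$ and $m\in\{0,\dots,M\}$ count the active excitatory and inhibitory neurons, and put $x=n/N$, $y=m/M$. As in \cite{ZBFL}, the jumps $n\to n+1$, $n\to n-1$, $m\to m+1$ and $m\to m-1$ have the respective rates
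\begin{equation}
T_1=(1-x)f_E(s_E),\qquad T_2=\alpha_Ex,\qquad T_3=(1-y)f_I(s_I),\qquad T_4=\alpha_Iy ,
\end{equation}
with currents $s_E=\omega_{EE}x-\omega_{EI}y+h_E$ and $s_I=\omega_{IE}x-\omega_{II}y+h_I$. The firing rates are shifted hyperbolic tangents, which we write as
\begin{equation}
f_j(s)=f_j^-+(f_j^+-f_j^-)S(2\beta_js),\qquad S(t)=\frac1{1+e^{-t}},\qquad j=E,I .
\end{equation}
The admissible parameters are $0\le f_j^-<f_j^+\le1$, positive $\alpha_j,\beta_j,\omega_{EE},\omega_{EI}$, nonnegative $\omega_{IE},\omega_{II}$, and real $h_j$. The deterministic fixed points are the solutions of $T_1=T_2$, $T_3=T_4$ in $[0,1]^2$.

For $N\gg M$ the inhibitors equilibrate before $x$ has moved appreciably. At frozen $x$ their stationary law $q_m(x)$ is determined by
\begin{equation}
\label{q}
\frac{q_{m+1}}{q_m}=\frac{M-m}{m+1}\,\frac{f_I(\omega_{IE}x-\omega_{II}m/M+h_I)}{\alpha_I},
\end{equation}
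and we set $q_m=0$ outside $\{0,\dots,M\}$. The averaged excitatory drift is
\begin{equation}
F(x)=-\alpha_Ex+(1-x)\sum_mq_m(x)\,f_E(\omega_{EE}x-\omega_{EI}m/M+h_E).
\end{equation}
It is analytic and $F(0)>0>F(1)$, so it has finitely many zeros in $[0,1]$. We call \emph{level} a zero at which $F$ passes from positive to negative values. If $F$ has $Z$ distinct zeros, there are at most $(Z+1)/2$ levels.

This definition can be read off the exact stationary distribution $P_N(n)$ of the number of active excitatory neurons. Let $I\subset[0,1]$ be a closed interval on which $F>0$. We claim that there are $c,\theta>0$, independent of $N$, such that for large $N$
\begin{equation}
\label{peak}
P_N(n')\ge c\,e^{\theta(n'-n)}P_N(n)\qquad\text{whenever } n<n' \text{ and } n/N,\ n'/N\in I .
\end{equation}
Let $\mathcal L_x$ be the generator of the inhibitory chain at frozen $x$. The equation $\mathcal L_x\phi_x=F(x)-(T_1-T_2)$ has a solution $\phi_x(m)$ that is smooth in $x$, because its right side has zero mean under $q(x)$. The process $Y=n+\phi_{n/N}(m)$ has bounded jumps, bounded rates and drift $F(n/N)+O(1/N)$. For small $\theta$, therefore, $e^{-\theta Y}$ is a supermartingale as long as $n/N\in I$. Starting with $n+r$ active excitatory neurons, the probability of reaching $n$ before $n'$ is then at most $Ce^{-\theta r}$.

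It follows that the stationary frequency of passages from $n'$ to $n$ is at most $Ce^{-\theta(n'-n)}P_N(n')$. The frequency of passages from $n$ to $n'$ is at least $cP_N(n)$, since any fixed number of consecutive upward jumps has probability bounded below. The two kinds of passage alternate, so the frequencies are equal. This proves (\ref{peak}).

The mirror inequality holds where $F<0$. Hence, \emph{as $N\to\infty$, the levels are exactly the positions of the peaks of $P_N$ that stand exponentially high above their surroundings.}

A change of variable makes the counting problem geometric. Put
\begin{equation}
u=\frac{M(\omega_{EE}x+h_E)}{\omega_{EI}},\qquad b=\frac{2\beta_E\omega_{EI}}{M}.
\end{equation}
Here $u$ is the number of active inhibitors needed to cancel the excitatory drive, and $b$ is the gain of a single inhibitory synapse. Then $F=(1-x)(f_E^+-f_E^-)(G-R)$, where
\begin{equation}
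\label{GR}
G(u)=\sum_mq_m\,S\big(b(u-m)\big),\qquad
R(u)=\frac{\alpha_Ex/(1-x)-f_E^-}{f_E^+-f_E^-}=-R_0+\frac{R_1}{u_\infty-u},
\end{equation}
and $u_\infty$ is the value of $u$ at $x=1$. Since $R\le0<G$ for $x\le0$, the zeros of $F$ in $[0,1]$ correspond to the zeros of $G-R$ on $(-\infty,u_\infty)$. We call the latter \emph{crossings}.

All values $b,R_0,R_1>0$ and $u_\infty\in\mathbb R$ can be realized. Indeed, take $f_E^-=0$, $f_E^+=\omega_{EI}=1$, $\alpha_E=R_0$ and $M\omega_{EE}=R_1/R_0$, and adjust $\beta_E$ and $h_E$. In particular, every line $s(u-a)$ with $s>0$ is the locally uniform limit of the admissible curves $R=s(u-a)/[1-(u-a)/\Lambda]$ as $\Lambda\to\infty$.

We can now state the results.

\medskip
\noindent\textbf{Theorem 1.} \emph{Let $K_M$ be the largest number of levels over all admissible parameters with $\omega_{IE}=0$. There is an absolute constant $C$ such that, for large $M$,}
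\begin{equation}
\label{main}
(24M)^{1/3}-C\ \le\ K_M\ \le\ (24M)^{1/3}+CM^{1/6}\log^3M .
\end{equation}
\emph{At least $M^{1/3}/C$ levels occur for some parameters with $\omega_{IE}=0$ whose deterministic fixed point is unique.}

\medskip
\noindent\textbf{Theorem 2.} \emph{Let $\omega_{IE}=0$ and fix $\chi>0$. If $\chi<2\pi^2$ and $M\ge M_0(\chi)$, there are at most two levels whenever $b\le\chi/\log M$. If $\chi>2\pi^2$, the largest number of levels among parameters with $b=\chi/\log M$ tends to infinity with $M$.}

\medskip
\noindent\textbf{Theorem 3.} \emph{For every $M\ge1$, the largest number of levels over all admissible parameters with $\omega_{IE}>0$ lies between $M+2$ and $(M+1)(M+2)$.}

\section{Counting the levels: the case $\omega_{IE}=0$}
\label{s3}

Throughout this section $M$ is large. The constants $c$, $C$ and those implied by $O(\cdot)$ do not depend on the parameters of the model.

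The law $q$ no longer depends on $x$. Since $f_I$ is increasing, (\ref{q}) gives, for $0<m<M$,
\[
\frac{q_{m-1}q_{m+1}}{q_m^2}\le\frac{m(M-m)}{(m+1)(M-m+1)}\le\Big(\frac M{M+2}\Big)^2 .
\]
With $\kappa=2\log(1+2/M)=4/M+O(M^{-2})$, we obtain
\begin{equation}
\label{slc}
q_{i-1}q_{j+1}\le e^{-\kappa(j-i+1)}q_iq_j\qquad(i\le j).
\end{equation}
This is the property of the inhibitors on which the upper bounds rest. For the lower bounds we take $\omega_{II}=0$ and $\alpha_I=f_I(h_I)$, so that $q_m=2^{-M}\binom Mm$. We call this the binomial case.

Write $k(t)=S'(t)=1/(4\cosh^2(t/2))$ and $g=G'=b\sum_mq_mk(b(u-m))$, and define
\[
Q=3g'^2-2gg''=g^2\big[((\log g)')^2-2(\log g)''\big].
\]
The function $(R')^{-1/2}$ is affine, and $(g^{-1/2})''=Q/(4g^{5/2})$. Applying Rolle's theorem three times gives, on any interval,
\begin{equation}
\label{rolle}
\#\{\text{crossings}\}\le\#\{\text{zeros of }Q\}+3 .
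\end{equation}
Let $V(u)$ be the variance of $\tau_m=\tanh(b(m-u)/2)$ under the probability weights $w_m\propto q_mk(b(u-m))$. Differentiation gives $g'/g=b\langle\tau\rangle$ and $g''/g=b^2\langle3\tau^2-1\rangle/2$. Therefore
\begin{equation}
\label{var}
Q=b^2g^2(1-3V).
\end{equation}

If $q$ is replaced by a point mass, as in the deterministic model, then $V=0$ and there are at most two levels. The same bound holds if $q$ is replaced by a Gaussian density, since $g$ is then log-concave and $g^{-1/2}$ is strictly convex. Further levels require the lattice structure of $q$, which enters through the periodic function
\begin{equation}
\label{theta}
\Theta(u)=b\sum_{m\in\mathbb Z}k(b(u-m))=1+2\sum_{j\ge1}a_j\cos2\pi ju,\qquad a_j=\frac{2\pi^2j/b}{\sinh(2\pi^2j/b)} .
\end{equation}
The second expression follows by Poisson summation.

\subsection{The gain needed for a third level}

Let $\chi<2\pi^2$ and $b\le\chi/\log M\le1$. To a pair of indices $(i,j)$ associate $s=b[(i+j)/2-u]$ and $z=b(i-j)/2$. With $D=\cosh s+\cosh z$, put $\Phi_s(z)=k(s+z)k(s-z)=1/(4D^2)$. Then
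\begin{equation}
\label{pairs}
g'^2-gg''=-\frac{b^4}2\sum_{i,j}q_iq_j\,\Phi_s''(z),\qquad
\Phi_s''(z)=\frac{2\cosh^2z-\cosh s\cosh z-3}{2D^4}.
\end{equation}
Fix $i+j$, and hence $s$. The variable $z$ runs over $b\mathbb Z$ or $b(\mathbb Z+\frac12)$. The function $H(z)=-e^{-\kappa z^2}\Phi_s''(z)$ is even. As $|z|$ grows it changes sign once, from positive to negative. By (\ref{slc}), $q_iq_je^{\kappa z^2}$ is nonincreasing in $|z|$. The terms of (\ref{pairs}) with this value of $i+j$ thus add up to at least a nonnegative multiple of the lattice sum $\sum_zH(z)$.

We compare this sum with an integral. Put $\mathcal I=\int e^{-\kappa z^2}D^{-3}\cosh z\,dz$. Integration by parts gives
\[
\int H\,dz=\kappa\int e^{-\kappa z^2}D^{-3}z\sinh z\,dz\ge c\,\kappa\,\mathcal I .
\]
The constant is uniform in $s$, because $e^{-\kappa z^2}D^{-3}$ varies by a bounded factor on $[-2,2]$.

Choose $\xi<\pi$ with $2\pi\xi>\chi$. The factorization $D=2\cosh\frac{s+z}2\cosh\frac{s-z}2$ shows that $H$ is holomorphic for $|\mathrm{Im}\,z|<\pi$, and that $|D(z\pm i\xi)|\ge\cos^2(\xi/2)D(z)$ for real $z$. Hence $\int|H(z\pm i\xi)|\,dz\le C_\xi\mathcal I$. Poisson summation and a shift of contour give
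\[
b\sum_zH(z)\ge\big(c\kappa-C_\xi e^{-2\pi\xi/b}\big)\mathcal I>0 ,
\]
since $e^{-2\pi\xi/b}\le M^{-2\pi\xi/\chi}=o(\kappa)$. Every value of $i+j$ therefore contributes a nonnegative amount to (\ref{pairs}), and $i+j=0$ contributes a positive one. So $g$ is strictly log-concave and $Q>0$. By (\ref{rolle}) there are at most two levels.

Now let $b=\chi/\log M$ with $\chi>2\pi^2$, in the binomial case. With $m_0=\lfloor M/2\rfloor$, one has $1\ge q_m/q_{m_0}\ge1-C(m-m_0)^2/M$ for all integers $m$. At bounded distance from $m_0$ this gives $g/q_{m_0}=\Theta+O(M^{-1}\log^2M)$. The error is negligible compared with $a_1=M^{-2\pi^2/\chi+o(1)}$, so
\[
G(u)-G(m_0)-q_{m_0}(u-m_0)=\frac{q_{m_0}a_1}{\pi}\,\big[\sin2\pi u+o(1)\big].
\]
Thus $G$ minus a line of positive slope has any prescribed number of sign changes once $M$ is large. They persist when the line is replaced by a sufficiently close admissible $R$. This proves Theorem 2.

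\subsection{Parameters with many levels}

Consider the binomial case. As $b\to\infty$, $G$ tends to a staircase whose step over $(m,m+1)$ lies at height $\Pi_m=\sum_{i\le m}q_i$. Each step whose interior is crossed by $R$ gives a change of sign of $G-R$ from positive to negative. This change persists for large finite $b$ and under small changes of $R$. It is enough, then, to count the steps crossed by a line or by an admissible curve.

Put $\bar q=\sqrt{2/(\pi M)}$. For $|m-M/2|\le2M^{1/3}$, Stirling's formula gives $q_m=\bar q\,[1-2(m-M/2)^2/M+O(M^{-2/3})]$. Summing from the center of symmetry, with $z=m+\frac12-\frac M2$, we get
\[
\Pi_m=\frac12+\bar q\Big[z-\frac{2z^3}{3M}+O(M^{-1/3})\Big].
\]
Let $r=(3M)^{1/3}-C_0$ and consider the line $\ell(u)=\frac12+\bar q\,(1-\frac{r^2}{2M})(u-\frac M2)$. For $|z|\le r$,
\begin{equation}
\frac{\ell(m+\frac12)-\Pi_m}{\bar q}=\frac{r^3}{6M}\Big[4\Big(\frac zr\Big)^3-3\,\frac zr\Big]+O(M^{-1/3}).
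\end{equation}
The bracket is the Chebyshev cubic, of modulus at most one. If the constant $C_0$ is large enough, the right side is smaller in modulus than $\frac12(1-\frac{r^2}{2M})$, which is half the rise of $\ell/\bar q$ across a step. All steps with $|z|\le r$ are therefore crossed. Their number is at least $2r-1$, which gives the lower bound in (\ref{main}).

To make the deterministic fixed point unique, we move to the flank of the binomial law. Let $m=\lfloor M/2-\sqrt M\rfloor$ and $\sigma=4/\sqrt M$. For $|j|\le M^{1/3}$, (\ref{q}) gives $q_{m+j}/q_m=1+\sigma j+O(j^2/M)$, whence
\[
\Pi_{m+j}=\Pi_m+q_m\big[j+\sigma j^2/2+O(\sigma|j|+|j|^3/M)\big].
\]
Take
\[
R(u)=\Pi_m+\frac{q_mz}{1-\sigma z/2},\qquad z=u-m-\tfrac12 .
\]
At $z=j$ this curve has the same expansion as $\Pi_{m+j}$, and its slope is $q_m(1+o(1))$. It thus crosses every step with $|j|\le cM^{1/3}$. It is admissible: comparison with a geometric series gives $\Pi_m\le(1+o(1))q_m/\sigma$, so $R_0=2q_m/\sigma-\Pi_m>0$.

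The pole of this curve is $u_\infty=m+\frac12+\frac12\sqrt M\le M/2-1$. The deterministic fixed points have $y=1/2$ and solve $S(b(u-M/2))=R(u)$ with $u<u_\infty$. The left side has slope at most $be^{-b}$, while $R'$ is bounded below on $\{R\ge0\}$. For large $b$ the solution is unique. This proves the last assertion of Theorem 1.

\subsection{The matching upper bound}

By Theorem 2 we may assume $b\ge1/\log M$. We shall show that there are at most $2(24M)^{1/3}+O(M^{1/6}\log^3M)$ crossings.

We use the following case of the Cauchy-Binet formula. If $p$ is a summable sequence and $\Gamma_l=\sum_mq_{m+l}p_m$, then
\begin{equation}
\label{CB}
\Gamma_0^2-\Gamma_1\Gamma_{-1}=\sum_{i\le j}(q_iq_j-q_{i-1}q_{j+1})(p_ip_j-p_{i-1}p_{j+1}).
\end{equation}
When $p$ is log-concave, every term is nonnegative.

\medskip
\noindent\emph{Step 1. Every interval of length one contains $O(\log M)$ crossings.}

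Call $u_*$ \emph{regular} if $Q(u_*)\ge c_0b^2g(u_*)^2/M$, where $c_0$ is a small absolute constant. On the rectangle $|\mathrm{Re}\,z|<40$, $|\mathrm{Im}\,z|<1$, we have $|k^{(j)}(t+z)|\le Ck(t)$ for real $t$ and $j\le2$. So $Q(u_*+z/b)$ is holomorphic there and bounded by $Cb^2g(u_*)^2$. Map the rectangle conformally onto a disc, sending $0$ to the center. Jensen's formula then shows that $Q$ has $O(\log M)$ zeros within distance $30/b$ of a regular point. In view of (\ref{rolle}), it remains to find enough regular points. By (\ref{var}), every point with $V\le0.3$ is regular.

Suppose $b\le20$. Apply (\ref{CB}) with $p_m=bk(b(u-m))$, so that $\Gamma_l=g(u+l)$. Concavity of $\log k$ gives
\[
1-\frac{p_{i-1}p_{j+1}}{p_ip_j}\ge1-e^{-b(\tau_j-\tau_i)}\ge\frac b{82}(\tau_j-\tau_i)^2 .
\]
Together with (\ref{slc}), this yields $1-g(u+1)g(u-1)/g(u)^2\ge(1-e^{-\kappa})bV(u)/82$. If $V(u)>0.3$, then $(\log g)''\le-c\kappa b\le-c\kappa b^2/20$ at some point of $(u-1,u+1)$, and that point is regular. So every $u$ lies within distance one of a regular point. This suffices, since $30/b\ge3/2$.

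Suppose $b>20$. For $u\in(m,m+1)$ put $\rho=\sum_{i>m}w_i$. If $\rho\le1/50$, then $V\le\langle(\tau+\frac12)^2\rangle\le\frac14+2\rho<0.3$. The case $\rho\ge49/50$ is symmetric. Unless $\rho$ is identically $0$ or $1$,
\[
\frac d{du}\log\frac\rho{1-\rho}\ge b(\tau_{m+1}-\tau_m)\ge b\tanh(b/2).
\]
The points of $(m,m+1)$ that are not regular thus lie in one interval of length less than $8/b$. They are all within $30/b$ of a single regular point. This completes Step 1.

\medskip
\noindent\emph{Step 2. Four crossings cannot be widely spaced.}

Define $\Gamma(u)=G(u+\frac12)-G(u-\frac12)$ and
\[
J(u)=\Big(1+\frac{\Gamma(u)}{\Gamma(u-1)}\Big)\Big(1+\frac{\Gamma(u)}{\Gamma(u+1)}\Big).
\]
Call an interval \emph{$\lambda$-curved} if $J\ge4\cosh^2(\lambda/2)$ on it. This is a lattice version of a negative upper bound on the Schwarzian derivative, with equality for the function $e^{\lambda u}$.

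Let $u_1<u_2<u_3<u_4$ be crossings in a $\lambda$-curved interval. Suppose that their consecutive gaps are at least $L/4$, $L/2$, $L/4$, where $20\le L\le1/\lambda$. We claim that
\begin{equation}
\label{four}
\lambda^2L^3\le192\,\big[1+O(L^{-1}+\lambda^2L^2)\big].
\end{equation}

For $t_1<t_2<t_3<t_4$, with gaps $d_1,d_2,d_3$ and $d=d_1+d_2+d_3$, consider the cross ratio $X(t)=d\,d_2/(d_1d_3)$. It is invariant under M\"obius maps, and
\begin{equation}
\label{grad}
\nabla\log X=\Big(\frac1{d_1}-\frac1d,\ -\frac1{d_1}-\frac1{d_2},\ \frac1{d_2}+\frac1{d_3},\ \frac1d-\frac1{d_3}\Big).
\end{equation}
So $X$ increases with $t_1,t_3$ and decreases with $t_2,t_4$. For $\theta\in[0,1)$, round $u_1,u_3$ down and $u_2,u_4$ up to the lattice $\theta+\mathbb Z$, and call the result $v$. With functions acting on each of the four entries, we have
\begin{equation}
\label{chain}
X(u)=X(R(u))=X(G(u))\ge X(G(v))\ge X(e^{\lambda v}).
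\end{equation}

Only the last inequality needs an argument. For an increasing sequence with increments $\Delta_j$, the product $(1+\Delta_j/\Delta_{j-1})(1+\Delta_j/\Delta_{j+1})$ equals one plus the cross ratio of four consecutive terms, so it is M\"obius invariant. Consider the sequences $G(v_1+j)$ and $e^{\lambda(v_1+j)}$, for $0\le j\le v_4-v_1$. Send the first term of each to $-\infty$ by an increasing M\"obius map. Let $\Delta_j$ and $\Delta_j^*$ be the new increments, and put $r_j=\Delta_{j+1}/\Delta_j$ and $r_j^*=\Delta^*_{j+1}/\Delta^*_j$. Then $r_0=r_0^*=0$, and the hypothesis on $J$ reads
\[
(1+r_{j-1})(1+1/r_j)\ge(1+r^*_{j-1})(1+1/r^*_j),\qquad 1\le j\le v_4-v_1-2 .
\]
By induction $r_j\le r_j^*$, so $\Delta_j/\Delta_j^*$ is nonincreasing for $j\ge1$. Since $X=d_2/d_3$ when $t_1=-\infty$, the inequality follows.

Let $\Omega(t)=\log[\sinh(\lambda t/2)/(\lambda t/2)]$. In terms of the gaps of $v$,
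\[
\log X(e^{\lambda v})-\log X(v)=\Omega(d)+\Omega(d_2)-\Omega(d_1)-\Omega(d_3).
\]
This increases with each gap, because $\Omega$ is increasing and convex. The gaps of $v$ are at least $L'/4$, $L'/2$, $L'/4$ with $L'=L-4$, and $\Omega(t)=\lambda^2t^2/24+O(\lambda^4t^4)$. Hence
\begin{equation}
\label{gain}
\log X(G(v))-\log X(v)\ge\frac{3\lambda^2L^2/64}{1+O(L^{-1}+\lambda^2L^2)} .
\end{equation}
By (\ref{chain}), the left side is at most $\log X(u)-\log X(v)$. Now average over $\theta$. Each rounding error $|u_i-v_i|$ has mean $1/2$. By (\ref{grad}), the mean of $\log X(u)-\log X(v)$ is, in terms of the gaps of $u$,
\[
\frac1{d_1}+\frac1{d_2}+\frac1{d_3}-\frac1d+O(L^{-2})\le\frac9L+O(L^{-2}).
\]
Here we used that the leading expression decreases with each gap. Comparison with (\ref{gain}) proves (\ref{four}).

We also need a variant. For $\eta\le1$, call a crossing \emph{$\eta$-flat} if $R(t-\eta)\le G(t)\le R(t+\eta)$ for all $t$ within distance one of it. If all four crossings are $\eta$-flat, then
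\[
X(G(v))\le X(v_1+\eta,v_2-\eta,v_3+\eta,v_4-\eta)\le X(v)\,e^{O(\eta/L)},
\]
and (\ref{gain}) gives $\lambda^2L^3=O(\eta)$.

A finite set that cannot be covered by three intervals of length $L/2$ contains four points with gaps at least $L/2$. For small $\lambda$ we conclude the following. \emph{The crossings in a $\lambda$-curved interval are covered by three intervals of length $O(\lambda^{-2/3})$. The $\eta$-flat ones are covered by three intervals of length $O(1+\eta^{1/3}\lambda^{-2/3})$.}

\medskip
\noindent\emph{Step 3. The curvature of the averaged response.}

Put
\[
\delta=M^{-1/6},\qquad W=\log^3M,\qquad\varepsilon=\delta W .
\]
The slopes $\sigma_m=\log(q_{m+1}/q_m)$, $0\le m\le M$, are decreasing, with $\sigma_M=-\infty$. Let $m_-$ be the first index with $\sigma_m\le\delta$, and $m_+$ the first with $\sigma_m<-\delta$. The two \emph{flanks} are $u\le m_--W$ and $u\ge m_++W$. The \emph{central zone}, possibly empty, is
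\[
m_-+W\le u\le\min(m_+-W,\ u_\infty-1/\delta).
\]
The rest of $(-\infty,u_\infty)$ is covered by three intervals of total length at most $4W+1/\delta$. By Step 1 it contains $O(M^{1/6}\log M)$ crossings.

Write $\Gamma(u)=\sum_mq_mp_m(u)$, where now
\[
p_m(u)=S\big(b(u-m+\tfrac12)\big)-S\big(b(u-m-\tfrac12)\big).
\]
This is a probability law on $\mathbb Z$. It is log-concave because $k$ is, and $p_m(u+1)=p_{m-1}(u)$. By (\ref{CB}), $\Gamma(u)^2\ge\Gamma(u+1)\Gamma(u-1)$. For integer $r\ge0$, both $p_m(u)$ and the law $bk(b(u-m))/\Theta(u)$ give mass at most $4e^{-br}$ to $\{|m-u|>r+1\}$. Note also that $bW\ge\log^2M$ and $\delta=o(b)$.

On the left flank, fix $u$ and let $\tilde q_m=e^{\delta(m-u)}$ for $m\le m_-$, and $\tilde q_m=0$ otherwise. Put $\tilde\Gamma=\sum_m\tilde q_mp_m$. Then
\[
\Gamma(u+1)\tilde\Gamma(u)-\Gamma(u)\tilde\Gamma(u+1)=\sum_{i<j}(q_j\tilde q_i-q_i\tilde q_j)(p_{j-1}p_i-p_{i-1}p_j)\ge0 ,
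\]
since both factors are nonnegative. Moreover $\tilde\Gamma(u)\ge\frac12$, and
\[
\tilde\Gamma(u+1)=e^\delta\big[\tilde\Gamma(u)-\tilde q_{m_-}p_{m_-}(u)\big],\qquad \tilde q_{m_-}p_{m_-}(u)\le e^{-bW/2}=o(\delta).
\]
So $\varrho=\Gamma(u+1)/\Gamma(u)\ge e^{\delta/2}$, and $J\ge(1+\varrho)(1+1/\varrho)\ge4\cosh^2(\delta/4)$. The right flank is symmetric. Both flanks are thus $\delta/2$-curved. By Steps 1 and 2 they contain $O(M^{1/9}\log M)$ crossings.

For $u$ in the central zone put $q_*=q_{\lfloor u\rfloor}$. Then $q_m=q_*(1+O(\varepsilon))$ for $|m-u|\le W$. Log-concavity gives $q_m\le q_*e^{\delta(|m-u|+1)}$ for all $m$. The tail bounds and the inequalities $|k'|,|k''|\le k$ now imply
\begin{equation}
\label{local}
\Gamma(u)=q_*\,[1+O(\varepsilon)],\qquad g^{(j)}(u)=q_*\big[\Theta^{(j)}(u)+O(\varepsilon b^j\Theta(u))\big],\quad j=0,1,2 .
\end{equation}
A shift of indices shows that
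\[
\sum_{i\le j}(j-i+1)(p_ip_j-p_{i-1}p_{j+1})=\Big(\sum_mp_m\Big)^2=1 .
\]
Pairs with an index farther than $W$ from $u$ contribute $O(\varepsilon)$ to this sum. For the other pairs, (\ref{slc}) gives $q_iq_j-q_{i-1}q_{j+1}\ge q_*^2\kappa(j-i+1)(1-O(\varepsilon))$. Inserting this in (\ref{CB}), we find
\[
\varpi:=\frac{\Gamma(u)^2}{\Gamma(u+1)\Gamma(u-1)}\ge1+\kappa\,(1-O(\varepsilon)),\qquad J\ge(1+\sqrt\varpi)^2\ge4+2\kappa\,(1-O(\varepsilon)).
\]
The central zone is therefore $\lambda$-curved with
\begin{equation}
\label{lambda}
\lambda^2=\frac8M\,[1-O(\varepsilon)].
\end{equation}
It remains to bound the number $Z_c$ of crossings in this zone. There $(\log R')'=2/(u_\infty-u)\le2\delta$ and $0<(\log R')''\le2\delta^2$.

\medskip
\noindent\emph{Step 4. The central zone for $b<(\log M)^{-1/2}$.}

By (\ref{theta}) and (\ref{local}), $(\log(g/R'))'=O(e^{-\sqrt{\log M}})$ throughout the zone. Discard the $O(\log M)$ crossings within distance one of its ends.

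Suppose that a remaining crossing has another crossing of the zone within distance $\log M$. Then $g=R'$ somewhere between the two. So $g/R'=1+O(e^{-\sqrt{\log M}}\log M)$ within distance one of the given crossing. Since $R'$ is nearly constant there, the crossing is $\eta$-flat with $\eta=Ce^{-\sqrt{\log M}}\log M$. By Steps 1 and 2, the number of such crossings is $O\big((1+(\eta M)^{1/3})\log M\big)=o(M^{1/3})$.

The other crossings are $\log M$ apart and lie in three intervals of length $O(M^{1/3})$. Altogether $Z_c=o(M^{1/3})$, which is below the required bound.

\medskip
\noindent\emph{Step 5. The central zone for $b\ge(\log M)^{-1/2}$.}

Let $\varphi=(\log\Theta)'/b$. The function $\Theta$ is even and elliptic, with periods $1$ and $2\pi i/b$. Its only pole in a period cell is a double one, at $i\pi/b$. So $\Theta'$ has exactly three zeros per cell. Being odd, it vanishes at $0$, $\frac12$ and $\frac12+i\pi/b$. The real zeros of $\varphi$ are thus the points of $\frac12\mathbb Z$, and they are simple.

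Quantitatively, for all $b>0$ and real $u$,
\begin{equation}
\label{nondeg}
\max\big(|\varphi|,|\varphi'|/b\big)\ge\mu:=c\,e^{-2\pi^2/b}.
\end{equation}
For small $b$ this follows from (\ref{theta}), where the first harmonic dominates and $a_1\ge e^{-2\pi^2/b}$. For $b$ in a compact range it follows from the simplicity of the zeros. For $b\to\infty$ we may take $0\le u\le\frac12$ by symmetry. Along a subsequence, either $bu\to t$, or $b(\frac12-u)\to t$, or both quantities diverge. Accordingly, $(\varphi,\varphi'/b)$ tends to
\[
\big(-\tanh\tfrac t2,\,-\tfrac12\cosh^{-2}\tfrac t2\big),\qquad\big(-\tanh t,\,\cosh^{-2}t\big),\qquad\text{or}\qquad(-1,0).
\]
None of these limits is $(0,0)$, which proves (\ref{nondeg}).

Put $\psi=(\log(g/R'))'/b$. By (\ref{local}), in the central zone $\psi=\varphi+O(\varepsilon)$ and $\psi'/b=\varphi'/b+O(\varepsilon)$. In the present range of $b$ we have $\varepsilon=o(\mu)$. The zeros of $\psi$ therefore lie in $\{|\varphi|<\mu\}$. On each component of this set, (\ref{nondeg}) forces $\varphi$ to run monotonically between $-\mu$ and $\mu$, so the component contains a point of $\frac12\mathbb Z$. On its intersection with the zone $\psi$ is strictly monotone too, and vanishes at most once. Applying Rolle's theorem twice, we see that a subinterval of the zone of length $l$ contains at most $2l+O(1)$ crossings.

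Order the crossings of the zone and select those of ranks $1$, $\lfloor Z_c/4\rfloor$, $\lfloor3Z_c/4\rfloor$ and $Z_c$. Their gaps are at least $L/4$, $L/2$, $L/4$, with $L=\min(Z_c/2-C,\,3M^{1/3})$. If $L<M^{1/3}$ there is nothing to prove. Otherwise (\ref{four}) and (\ref{lambda}) give $L^3\le24M(1+O(\varepsilon))$. Since $24<27$, this forces
\[
Z_c\le2(24M)^{1/3}+O(M^{1/6}\log^3M).
\]
Adding the crossings counted in Step 3, and recalling that $Z$ crossings allow at most $(Z+1)/2$ levels, we obtain the upper bound in (\ref{main}). Theorem 1 is proved.

\section{Restoring the feedback: the case $\omega_{IE}\ne0$}
\label{s4}

With feedback, the law $q$ moves with $u$, and the inhibitors can follow the excitatory threshold through all their states. Fix an admissible $R$ with $u_\infty>M+1$ and with values in $(0,1)$ on $[-1,M+1]$. Choose
\[
\omega_{IE}=\omega_{EE},\quad\omega_{II}=\omega_{EI},\quad h_I=h_E-\frac{\omega_{EI}}{2M},\quad\beta_I=\beta_E,\quad f_I^-=0,\quad f_I^+=1,\quad\alpha_I=e^{-b/8}.
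\]
Then (\ref{q}) becomes
\[
\frac{q_{m+1}}{q_m}=\frac{M-m}{m+1}\,e^{b/8}\,S\big(b(u-m-\tfrac12)\big).
\]
Let $b\to\infty$ by raising $\beta_E$, which leaves $R$ unchanged. At $u=j\pm\frac14$, with $j\in\{0,\dots,M\}$, this ratio diverges for $m<j$ and tends to zero for $m\ge j$. So $q$ concentrates at $j$, and
\[
G(j-\tfrac14)\to0,\qquad G(j+\tfrac14)\to1 .
\]
For large $b$, therefore, $F$ is positive at $x=0$, then takes the pair of signs $-,+$ in succession $M+1$ times, and is negative at $x=1$. This gives at least $M+2$ levels.

For the upper bound, put $\nu_E=2\beta_E\omega_{EE}$ and $\nu_I=2\beta_I\omega_{IE}$. Each of the $M+1$ excitatory firing rates in $F$ is a M\"obius function of $e^{\nu_Ex}$. Each of the $M$ ratios (\ref{q}) is a M\"obius function of $e^{\nu_Ix}$. Clearing the positive denominators turns $F$ into
\[
\sum_{i=0}^{M+1}\sum_{j=0}^{M}(c_{ij}+c'_{ij}x)\,e^{(i\nu_E+j\nu_I)x}.
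\]
By repeated use of Rolle's theorem, a nonzero sum of $r$ real exponentials with affine coefficients has at most $2r-1$ real zeros \cite{polya}. Here $r\le(M+1)(M+2)$, so there are at most $(M+1)(M+2)$ levels. This proves Theorem 3.

\section{Conclusion}
\label{s5}

Inhibitory fluctuations can do much more in the stochastic WC model than add a second peak. Without feedback, and with $N\to\infty$ taken first, $M$ inhibitors can sustain up to $(1+o(1))(24M)^{1/3}$ metastable levels of excitatory activity. The exponent and the constant both come from the log-concavity (\ref{slc}), which the finite carrying capacity imposes on the inhibitory law. The extra levels disappear if that law is replaced by a Gaussian.

The extra levels also require strong individual synapses. At fixed $\beta_E$ and $\omega_{EI}$ one has $b=O(1/M)$, and Theorem 2 then restores the bound of two levels for large $M$. The parameters in our constructions depend on $M$ and are finely tuned.

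Two questions remain open. With feedback we have shown that the maximal number of levels is at least linear and at most quadratic in $M$, but we have not determined its order. We have also not estimated how large $N$ must be, as a function of $M$, before all the peaks become visible.

\end{document}
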